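# When Can a Moving Search Space Be Left Unclamped? An Integral Test for Unbounded Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some Bayesian optimization methods for unknown search spaces expand a box and move its center toward the best observed point, possibly mixed with a point transferred from earlier tasks. Their guarantees depend on clamping the center to a fixed bounded region. We ask when the clamp can be removed. We study GP-UCB with Gaussian noise, a squared exponential or sufficiently smooth Matérn kernel, and polynomially decaying RKHS objectives with a positive maximum. For a transfer weight $\alpha<1/2$, and expansion schedules satisfying a concavity condition and a growth cap, we give an exact integral test. If the integral diverges, the regret is almost surely sub-linear on every such objective. If it converges, there are objectives on which, with probability arbitrarily close to one, the box never reaches the optimum. The critical half-width is $t^{(1+o(1))\log\log\log t/\log\log t}$ without transfer, and $t^{(1+o(1))\log((1-\alpha)/\alpha)/\log\log t}$ for $0<\alpha<1/2$. Harmonic expansion therefore fails for $\alpha<1/2$, while we show that it succeeds for $\alpha>1/2$. Without the concavity condition and without transfer, every schedule of order at most $\log t$ fails, but suitable staircase schedules succeed under any envelope of larger order.

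**Keywords:** Bayesian optimization · Transfer learning · Unknown search space · Record times · Dickman distribution.

## 1 Introduction

Bayesian optimization (BO) normally needs a bounded search space that contains the optimum. When none is known, the algorithm can design its own. Nguyen, Tran, Gupta and Le [10] do this with two operations. They **move** a box to a weighted average of the best observed point and a point inferred from previous tasks, giving the latter a weight $\alpha_t$ equal to an average rank similarity. They then **expand** the box by an amount proportional to $1/t$.

Their method has a third ingredient. Concerned that a quickly moving center might diverge, they project it onto the bounding box of the best points of the previous tasks. We call this projection the *clamp*. It is the reason that their boxes eventually contain the optimum. It also prevents the center from following the data when the target optimum is far from the previous optima, which is a main motivation for the method.

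In this paper, we ask whether the feared divergence occurs, and how much expansion or transfer can replace the clamp. We work with GP-UCB, Gaussian noise and decaying RKHS objectives, as specified in Section 4.

Divergence does occur, although the center moves slowly. The best observed point changes only about $\log t$ times in $t$ iterations. However, GP-UCB learns even a faint outward slope so accurately that every late change takes place at the outer face of the box. The box can then recover the optimum only by expanding through an unusually long pause between two changes. Whether such pauses occur infinitely often is decided by the lower tail of a random series, which has a generalized Dickman law when there is no transfer.

This gives a necessary and sufficient condition for regular schedules and transfer weights below $1/2$ (Theorem 1). Within our setting, the condition does not depend on the dimension, the kernel or the noise level. We also show that weights bounded below by a constant above $1/2$ make the clamp unnecessary, and that expanding in rare bursts removes the need for it with only polylogarithmic width (Theorem 2).

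## 2 Related works

BO with unknown search spaces has been approached by volume doubling and regularization [13], and by expansions that guarantee a prescribed accuracy [7]. The closest works to ours are [15] and [10]. [15] introduce hyperharmonic expansion together with the clamp, and give sub-linear regret bounds. [10] add similarity-weighted transfer. Both analyses use the boundedness of the center to show that the box contains the optimum from some time on. [4] move trust regions with the best point, without a global regret guarantee. We know of no earlier result that decides when a slowly expanding box can follow the best noisy observation without a clamp. In a similar spirit, [8] study the failure of probabilistic direct search when its usual convergence condition is violated.

Our control of GP-UCB inside a given box is standard and comes from [14, 1, 16]. The independence of record indicators is due to [12], and their Poisson representation on a logarithmic time scale is classical. Connections between records, perpetuities and the Dickman law appear in [6, 5, 2]. The generalized Dickman formula that we use is known, see [11], and we recall its derivation. Our contribution is the reduction of the adaptive algorithm to the records of its noise, and the resulting test.

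## 3 Preliminaries

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$, $|\cdot|$ for the Euclidean norm, and $x^{(1)}$ for the first coordinate of $x$. Constants $C,c>0$ may change between occurrences.

A query $x_t$ returns $y_t=f(x_t)+\varepsilon_t$, with independent centered Gaussian noise of known positive variance. After rescaling $f$ and the kernel, we take this variance to be one. The kernel $k$ is an isotropic squared exponential (SE) or Matérn kernel. Its reproducing kernel Hilbert space (RKHS) on $\mathbb R^d$ is $\mathcal H$, with norm $\|\cdot\|_k$.

Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation of the zero-mean GP surrogate. Let $\mathbf K_t$ be the Gram matrix and $I_t=\frac12\log\det(\mathbf I+\mathbf K_t)$. We use two known facts. First, if $f\in\mathcal H$, then with probability at least $1-\delta$,

$$|f(x)-\mu_t(x)|\le\Big(\|f\|_k+\sqrt{2I_t+2\log(1/\delta)}\Big)\sigma_t(x)\quad\text{for all }t,x. \tag{1}$$

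This is the confidence bound of [1], and it also follows from [16, Theorem 1]. Second, by [14],

$$\sum_{s\le t}\sigma_{s-1}^2(x_s)\le CI_t. \tag{2}$$

Let $\gamma_t$ be the maximum of $I_t$ over $t$ points of $[0,1]^d$, and fix $\eta\ge0$ with $\gamma_t\le t^{\eta+o(1)}$. By [14], SE kernels have $\gamma_t=O(\log^{d+1}t)$, so we can take $\eta=0$. For Matérn kernels with $\nu>1$ we can take $\eta=d(d+1)/(2\nu+d(d+1))$.

## 4 Problem Setting

A sample of the stationary GP is almost surely unbounded on $\mathbb R^d$ and has no maximizer. We therefore use fixed objectives in place of the GP prior of [10, 15]. Define

$$\mathcal F=\{f\in\mathcal H:\ \sup f>0,\ \ |f(x)|=O(|x|^{-q})\text{ for some }q>0\}.$$

Each $f\in\mathcal F$ has a maximizer $x^*$. The cumulative regret is $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$.

A *schedule* is a deterministic, positive, nondecreasing sequence of half-widths $r_t\to\infty$. Throughout the paper we assume

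$$\chi:=\eta+d\rho<\tfrac12,\qquad\text{where }\rho=\limsup_{t\to\infty}\frac{\log r_t}{\log t}. \tag{3}$$

This is the range in which the standard RKHS bound for GP-UCB on a clamped box has exponent below one. For $r_t=t^{o(1)}$, it covers all SE kernels and all Matérn kernels with $\nu>d(d+1)/2$.

## 5 Designing search spaces without a clamp

**Algorithm 1** Move and expand without a clamp

1. Set $b_0=0$. For $t=1,2,\dots$, repeat steps 2–4.
2. Set $c_t=\alpha_ta_t+(1-\alpha_t)b_{t-1}$ and $\mathcal X_t=c_t+[-r_t,r_t]^d$.
3. Query $x_t\in\arg\max_{x\in\mathcal X_t}\{\mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x)\}$, where $\beta_t=6(I_{t-1}+\log t)$.
4. Let $b_t$ be the point among $x_1,\dots,x_t$ with the largest observation.

The coefficient $\beta_t$ is chosen for the RKHS setting and needs no knowledge of $\|f\|_k$.

### 5.1 Moving Strategy

A *moving rule* chooses a weight $\alpha_t\in[0,1]$ and an anchor $a_t$ from the past data, subject to $\|a_t\|\le A$ for a fixed constant $A$. In [10], the anchor is a convex combination of the best points of the training tasks, and the weight is their average similarity score. The variant without transfer has $\alpha_t=0$.

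### 5.2 Expanding Strategy

A schedule is *regular* if

$$r_t=W(\log t)+O(1),\qquad W(s)=W(0)\exp\int_0^s\frac{du}{\theta(u)},$$

for some $W(0)>0$ and some concave $\theta:[0,\infty)\to(0,\infty)$. Thus $1/\theta(\log t)$ is the local growth exponent of the width. The harmonic schedule of [10], $r_t=r_0(1+\sum_{j\le t}1/j)$, is regular with $\theta(s)=1+s$. Positive powers of $1+\log t$, and small positive powers of $t$, are also regular.

**Definition 1.** A schedule is *$\alpha$-safe* if, for every $f\in\mathcal F$ and every moving rule with $\alpha_t\ge\alpha$ for all $t$, almost surely $x^*\in\mathcal X_t$ for all large $t$ and

$$R_T=O\big(r_T^d\,\gamma_T\sqrt T\big)=o(T). \tag{4}$$

It is *$\alpha$-unsafe* if there is $g\in\mathcal F$ with $\max g=1$ such that, on the objectives $f=g(\cdot+De_1)$,

$$\mathbb P\big[f(x_t)<0\text{ for all }t\big]\to1\qquad\text{as }D\to\infty,$$

for each fixed $A$ and uniformly over moving rules with $\alpha_t\le\alpha$ for all $t$. On this event, $R_T\ge T$ for every $T$.

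A constant weight $\alpha_t=\alpha$ falls under both definitions, so they exclude each other. The bound (4) is the one that (1) and (2) give for a clamped box of the same width.

### 5.3 Regret Analysis

Let $\gamma_E$ be Euler's constant, and put

$$p_0(\theta)=\frac{e^{-\gamma_E\theta}}{\Gamma(1+\theta)},\qquad p_\alpha(\theta)=\Big(\frac{\alpha}{1-\alpha}\Big)^{\theta}\quad\text{for }0<\alpha<\tfrac12.$$

**Theorem 1.** *Assume (3) and let $0\le\alpha<1/2$. A regular schedule is $\alpha$-safe if*

$$J_\alpha:=\int_0^\infty p_\alpha(\theta(s))\,ds=\infty,$$

*and it is $\alpha$-unsafe if $J_\alpha<\infty$.*

**Corollary 1.** *Assume $\eta<1/2$ and consider regular schedules. Let $\kappa>0$.*

- *If $\log r_t\sim\kappa\,\dfrac{\log t\,\log\log\log t}{\log\log t}$, the schedule is $0$-safe for $\kappa>1$ and $0$-unsafe for $\kappa<1$.*
- *If $0<\alpha<1/2$ and $\log r_t\sim\kappa\,\dfrac{\log t}{\log\log t}$, the schedule is $\alpha$-safe for $\kappa>\log\frac{1-\alpha}{\alpha}$ and $\alpha$-unsafe for $\kappa<\log\frac{1-\alpha}{\alpha}$.*
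- *The harmonic schedule and every schedule $(1+\log t)^\kappa$ are $\alpha$-unsafe for all $\alpha<1/2$.*

The next theorem does not require regularity.

**Theorem 2.** *Assume (3).*

*(a) Every schedule is $\alpha$-safe for $\alpha>1/2$.*

*(b) Every schedule with $r_t=O(\log t)$ is $0$-unsafe.*

*(c) For every sequence $\omega_t\to\infty$, there is a piecewise constant $0$-safe schedule with $r_t\le\omega_t\log t$ for all large $t$.*

For harmonic expansion, the critical weight is therefore exactly $1/2$. If the weight is a fraction of concordant pairs, this is the value at which Kendall's tau changes sign.

Safety is not monotone in the width: $(1+\log t)^2$ is $0$-unsafe, while some smaller staircase is $0$-safe. With an SE kernel, this staircase has regret $\sqrt T$ times a polylogarithmic factor under every moving rule.

The failure can also occur with the similarity score of [10]. That score is zero for a training task unless more than $m_0$ of its points have posterior standard deviation below a threshold $\epsilon_0$.

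**Corollary 2.** *Assume $\eta<1/2$. Run Algorithm 1 with the harmonic schedule and with the weights and anchors of [10], where $\epsilon_0^2<k(0,0)$. Suppose that every training task has its best point in $[-A,A]^d$, and at most $m_0$ points outside $\{x^{(1)}\le-D\}$. Then there is $g\in\mathcal F$ such that, on $g(\cdot+De_1)$, the probability that $R_T\ge T$ for all $T$ tends to one as $D\to\infty$.*

These results are asymptotic, and we do not bound the time at which the optimum is captured. They concern the point with the best noisy observation, and we make no claim for centers chosen by posterior mean. We also do not classify schedules at $\alpha=1/2$. **Full proofs are given in Appendix A.**

## References

1. Abbasi-Yadkori, Y.: Online learning for linearly parametrized control problems. PhD thesis, University of Alberta (2013)
2. Bhattacharjee, C., Goldstein, L.: Dickman approximation in simulation, summations and perpetuities. arXiv:1706.08192 (2017)
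3. Bingham, N.H., Goldie, C.M., Teugels, J.L.: Regular Variation. Cambridge University Press (1987)
4. Eriksson, D., Pearce, M., Gardner, J.R., Turner, R., Poloczek, M.: Scalable global optimization via local Bayesian optimization. In: NeurIPS (2019)
5. Godrèche, C., Luck, J.M.: A record-driven growth process. arXiv:0809.3377 (2008)
6. Goldie, C.M., Grübel, R.: Cumulative record times in a Poisson process. arXiv:0712.3420 (2007)
7. Ha, H., Rana, S., Gupta, S., Nguyen, T.T., Tran-The, H., Venkatesh, S.: Bayesian optimization with unknown search space. In: NeurIPS (2019)
8. Huang, C., Zhang, Z.: Non-convergence analysis of probabilistic direct search. arXiv:2606.01320 (2026)
9. Kochen, S., Stone, C.: A note on the Borel–Cantelli lemma. Illinois J. Math. **8**, 248–251 (1964)
10. Nguyen, Q.-A.H., Tran, H.T., Gupta, S., Le, D.D.: Designing search space for unbounded Bayesian optimization via transfer learning
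11. Penrose, M.D., Wade, A.R.: Random minimal directed spanning trees and Dickman-type distributions. Adv. Appl. Probab. **36**, 691–714 (2004)
12. Rényi, A.: Théorie des éléments saillants d'une suite d'observations. Ann. Fac. Sci. Univ. Clermont-Ferrand **8**, 7–13 (1962)
13. Shahriari, B., Bouchard-Côté, A., de Freitas, N.: Unbounded Bayesian optimization via regularization. In: AISTATS (2016)
14. Srinivas, N., Krause, A., Kakade, S.M., Seeger, M.W.: Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. IEEE Trans. Inf. Theory **58**(5), 3250–3265 (2012)
15. Tran-The, H., Gupta, S., Rana, S., Ha, H., Venkatesh, S.: Sub-linear regret bounds for Bayesian optimisation in unknown search spaces. In: NeurIPS (2020)
16. Whitehouse, J., Wu, Z.S., Ramdas, A.: On the sublinear regret of GP-UCB. arXiv:2307.07539 (2023)

## A Proofs

Put $\lambda=1-\alpha$, $Y_t=\max_{s\le t}y_s$ and $V_t=\max_{s\le t}\varepsilon_s$. Call $t$ a *record* if $y_t>Y_{t-1}$, and a *noise record* if $\varepsilon_t>V_{t-1}$. Time 1 is both. List the records as $\tau_1<\tau_2<\cdots$ and the noise records as $\hat\tau_1<\hat\tau_2<\cdots$. Let $N_t$ count the records up to time $t$.

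Fix the schedule, $A$, and a bound on $\|f\|_k$. The last gives a bound $|f|\le F$. We say that a statement holds *eventually* if the probability that it holds for all $t\ge n$ tends to one as $n\to\infty$, uniformly over these objectives and over moving rules. Such a statement holds almost surely for all large $t$. Conversely, a statement about the noise alone that almost surely holds for all large $t$ holds eventually.

### A.1 The records of the algorithm

**Lemma 1.** *For each $\delta>0$, eventually:*

*(i) $|V_t-\sqrt{2\log t}|\le\delta$;*

*(ii) $|\varepsilon_t-V_{t-1}|>(\log t)^{-2}$;*

*(iii) $|N_t/\log t-1|\le\delta$.*

*In particular, eventually $(\sqrt t,t)$ contains at least $\frac13\log t$ records of each kind.*

*Proof.* Let $\bar\Phi$ be the standard normal tail.

(i) For large $t$, we have $\mathbb P[\varepsilon_t>\sqrt{2\log t}+\delta]\le t^{-1}e^{-\delta\sqrt{2\log t}}$ and $\mathbb P[V_t<\sqrt{2\log t}-\delta]\le\exp(-e^{\delta\sqrt{\log t}})$. Both bounds are summable.

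(ii) Let $h=(\log t)^{-2}$. For $1\le v\le2\sqrt{\log t}$, Mills' ratio gives $\mathbb P[|\varepsilon_t-v|\le h]\le Chv\bar\Phi(v)$. Also $\mathbb E\bar\Phi(V_{t-1})=1/t$. Hence the probability that (ii) fails with $V_{t-1}$ in this range is at most $C/(t\log^{3/2}t)$, which is summable. Now use (i).

(iii) There are infinitely many records, because $Y_t\ge V_t-F$. Let $\Lambda=-\log\bar\Phi$, which is increasing and convex. For $j\ge2$, put

$$U_j=\Lambda\big(y_{\tau_j}-f(x_{\tau_j})\big)-\Lambda\big(y_{\tau_{j-1}}-f(x_{\tau_j})\big).$$

Given the past before time $t$, the query $x_t$ and the event $\tau_j=t$, the noise $\varepsilon_t$ is a standard normal conditioned to exceed $y_{\tau_{j-1}}-f(x_t)$. Thus the $U_j$ are independent standard exponentials.

By convexity, replacing $f(x_{\tau_j})$ by $F$ can only decrease $U_j$, and replacing it by $-F$ can only increase it. Telescoping gives

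$$\Lambda(V_t-2F)-\Lambda(\varepsilon_1)\le\sum_{j=2}^{N_t}U_j\le\Lambda(V_t+2F).$$

The outer expressions depend only on the noise and are $(1+o(1))\log t$ by (i). The strong law gives (iii). The statement is uniform because the law of $(U_j)$ is fixed. Taking $f=0$ gives the same count for noise records. ∎

**Lemma 2.** *If $\alpha_t\ge\alpha$ for all $t$, then*

$$\|c_t\|\le A+\sum_{i<j}\lambda^{j-i}r_{\tau_i}\qquad\text{for }\tau_{j-1}<t\le\tau_j.$$

*For every moving rule, eventually $\bigcup_{s\le t}\mathcal X_s\subset[-L_t,L_t]^d$, where $L_t=2r_t\log t$.*

*Proof.* The function $\psi(x)=(\|x\|-A)_+$ is convex and vanishes at $b_0$ and at every anchor. Hence $\psi(c_t)\le\lambda\psi(b_{t-1})$ and $\psi(x_t)\le\psi(c_t)+r_t$. Induction over the records gives the first claim. For the second, take $\alpha=0$ and use Lemma 1(iii). ∎

Let $\Delta_t=\max_{\mathcal X_t}f-f(x_t)$ and $\zeta=(1-2\chi)/6>0$.

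**Lemma 3.** *Almost surely, $\sum_{s\le t}\Delta_s^2=O(\beta_tI_t)$. Eventually, if $t$ is a record of either kind, then $\Delta_t\le t^{-\zeta}$.*

*Proof.* Apply (1) with $\delta=1/n$, where $\log n\ge\|f\|_k^2$. On the resulting event, $|f-\mu_{t-1}|\le\beta_t^{1/2}\sigma_{t-1}$ for all $t\ge n$. The choice of $x_t$ then gives $\Delta_t\le2\beta_t^{1/2}\sigma_{t-1}(x_t)$. By (2),

$$\sum_{s\le t}\Delta_s^2\le4F^2n+C\beta_tI_t.$$

This proves the first claim.

If $x_1,\dots,x_t\in[-L,L]^d$, partition them among unit cubes. Fischer's determinant inequality and stationarity give

$$I_t\le\lceil2L\rceil^d\gamma_t. \tag{5}$$

By Lemma 2, eventually $\sum_{s\le t}\Delta_s^2\le t^{2\chi+\zeta}$. Therefore, eventually,

$$Q_t:=\#\{s\le t:\Delta_s>s^{-\zeta}\}\le t^{2\chi+3\zeta}=t^{1-3\zeta}.$$

Call $t$ *flagged* if $\Delta_t>t^{-\zeta}$ and $Q_t\le t^{1-3\zeta}$. This event is independent of $\varepsilon_t$. On every run, at most $T^{1-3\zeta}$ times up to $T$ are flagged.

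By Lemma 1(i), eventually a record of either kind requires $\varepsilon_t>\sqrt{2\log t}-2F-1$. This has probability at most $Ct^{-1+\zeta}$. The probability that it happens at some flagged $t\ge n$ is thus at most

$$C\sum_{i\ge0}(2^{i+1}n)^{1-3\zeta}(2^in)^{-1+\zeta}=O(n^{-2\zeta}).\qquad∎$$

**Lemma 4.** *Let $h_t=\frac12(\log t)^{-2}$. Eventually the following holds. Suppose that $f(x_s)\le h_t$ at all records $s\in(\sqrt t,t]$, and $f(x_s)\ge-h_t$ at all noise records $s\in(\sqrt t,t]$. Then $t$ is a record if and only if it is a noise record.*

*Proof.* By Lemma 1, the last record of each kind before $t$ lies in $(\sqrt t,t)$. Hence $|Y_{t-1}-V_{t-1}|\le h_t$.

If $t$ is a record, then $\varepsilon_t>V_{t-1}-2h_t$, so Lemma 1(ii) forces $\varepsilon_t>V_{t-1}$. If $t$ is a noise record, then Lemma 1(ii) gives $y_t\ge\varepsilon_t-h_t>V_{t-1}+h_t\ge Y_{t-1}$. ∎

Call a record $t$ *capturing* if $x^*\in\mathcal X_t$ or $\|x_t\|\le r_t/2$.

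**Lemma 5.** *Let $f\in\mathcal F$. Almost surely on the event that infinitely many records are capturing, $x^*\in\mathcal X_t$ for all large $t$ and (4) holds.*

*Proof.* At a sufficiently late record with $x^*\in\mathcal X_t$, Lemma 3 places $x_t$ in the bounded set $\{f\ge f(x^*)/2\}$. Thus every sufficiently late capturing record has $\|x_t\|\le r_t/2$.

After such a record, up to and including the next one, we have $\|c_s\|\le\max(A,r_t/2)$ and $r_s\ge r_t$. So $x^*\in\mathcal X_s$ throughout this period, and the next record is also capturing. Induction proves the first claim.

All boxes up to time $T$ now lie within distance $O(r_T)$ of the origin, so (5) gives $I_T=O(r_T^d\gamma_T)$. Repeated sampling of one point shows that $\log T=O(\gamma_T)$. By Cauchy–Schwarz and Lemma 3,

$$R_T\le O(1)+\Big(T\sum_{t\le T}\Delta_t^2\Big)^{1/2}=O(r_T^d\gamma_T\sqrt T).$$

This is $o(T)$ by (3). ∎

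### A.2 Discounted sums over noise records

In this subsection, $0\le\alpha<1/2$ and $p=p_\alpha$. On $[1,\infty)$, the function $p$ is decreasing and decays at least exponentially. Let $S_j=E_1+\dots+E_j$, where the $E_j$ are independent standard exponentials, and let $S_0=0$. Define

$$Z_l(\theta)=\sum_{i=1}^l\lambda^ie^{-S_i/\theta},\qquad 1\le l\le\infty.$$

**Lemma 6.** *For all real $\theta\ge1$ and integers $l\ge1$, with constants depending only on $\alpha$,*

$$\mathbb P[Z_l(\theta)\le e^{-1/\theta}]\ge e^{-1}p(\theta),\qquad \mathbb P[Z_l(\theta)\le e^{1/\theta}]\le Cp(\theta)+Ce^{-cl^{1/3}}.$$

*Proof.* We have $Z_\infty=\lambda e^{-E_1/\theta}(1+Z')$, where $Z'$ is a copy of $Z_\infty$ independent of $E_1$. Put $X=(\lambda(1+Z'))^{-\theta}$. Then

$$\mathbb P[Z_\infty\le z]=\mathbb E\min\{1,z^\theta X\}.$$

We claim that

$$\mathbb P[Z_\infty\le z]\ge z^\theta p(\theta)\ \ (0<z\le1),\qquad \mathbb P[Z_\infty\le z]\le Cz^\theta p(\theta)\ \ (z>0). \tag{6}$$

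If $\lambda=1$, then $X\le1$, so $\mathbb P[Z_\infty\le z]=z^\theta\mathbb EX$ on $[0,1]$. Hence $\mathbb Ee^{-vZ_\infty}\sim\Gamma(1+\theta)v^{-\theta}\mathbb EX$ as $v\to\infty$. The Laplace functional of the Poisson process $(S_i)$ also gives

$$\mathbb Ee^{-vZ_\infty}=\exp\Big(-\theta\int_0^1\frac{1-e^{-vx}}x\,dx\Big)\sim e^{-\gamma_E\theta}v^{-\theta}.$$

So $\mathbb EX=p_0(\theta)$, and (6) follows.

If $\lambda<1$, Jensen's inequality gives

$$1\ge(1-\lambda)(1+Z_\infty)=\sum_{i\ge0}(1-\lambda)\lambda^ie^{-S_i/\theta}\ge\exp\Big(-\frac1\theta\sum_{i\ge1}\lambda^iE_i\Big).$$

Thus $X\ge p(\theta)$ and $\mathbb EX\le p(\theta)\prod_{i\ge1}(1-\lambda^i)^{-1}$. Since $p(\theta)\le1$, (6) follows again.

The first bound of the lemma follows from (6) and $Z_l\le Z_\infty$. For the second, suppose first that $l\ge\theta^3$. We have $\mathbb E(Z_\infty-Z_l)\le\theta(1+1/\theta)^{-l}\le\theta2^{-l/\theta}$. Markov's inequality and (6) give

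$$\mathbb P[Z_l\le e^{1/\theta}]\le\mathbb P[Z_\infty\le e^{2/\theta}]+\mathbb P[Z_\infty-Z_l>1/\theta]\le Cp(\theta)+l^{2/3}2^{-l^{2/3}}.$$

Since $\lambda>1/2$, there is $l_0$ with $z_0:=\sum_{i=1}^{l_0}\lambda^i>1$. For $l_0\le l<\theta^3$, the event $Z_l\le e^{1/\theta}$ implies $S_{l_0}\ge\theta\log z_0-1$. This has probability at most $Ce^{-c\theta}\le Ce^{-cl^{1/3}}$. Enlarging $C$ covers $l<l_0$. ∎

We need some elementary properties of regular schedules. Since $\theta$ is positive and concave, $\theta(s)$ is nondecreasing and $\theta(s)/s$ is nonincreasing. Also $\rho=1/\theta(\infty)$. Consequently:

- **(R1)** For large $s$, we have $1\le\theta(s)\le Cs$ and $W(s)\ge s^c$.
- **(R2)** If $J_\alpha=\infty$, then $\theta(s)=o(s)$, so $W$ grows faster than every power of $s$.
- **(R3)** If $J_\alpha<\infty$, then $\theta(s)\to\infty$, so $\rho=0$.

**Lemma 7.** *For a regular schedule, the following hold almost surely.*

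*(a) If $J_\alpha=\infty$, then $\limsup_{j}\big(r_{\hat\tau_j}-\sum_{i<j}\lambda^{j-i}r_{\hat\tau_i}\big)=\infty$.*

*(b) If $J_\alpha<\infty$, then for all large $t$ we have $\sum_{i\ge1}\lambda^i(r_{u_i}-1)\ge r_t$, where $u_1>u_2>\cdots$ are the noise records in $(\sqrt t,t)$.*

*Proof.* The events that $t$ is a noise record are independent and have probabilities $1/t$ [12]. For $t\ge2$, the same is true of the events that $(\log(t-1),\log t]$ contains some $S_j$. We may therefore represent the noise records after time 1 as $\pi_j=\lceil e^{S_j}\rceil$.

The probability of two points in the $t$-th interval is $O(t^{-2})$. So the $\pi_j$ are distinct from some index on, where they agree with $(\hat\tau_j)$ up to a shift of index. Since $W(\log t)=O(t)$ and $W'\le W/\theta(0)$, we have $r_{\pi_j}=W(S_j)+O(1)$. Also $S_j/j\to1$.

For $l<j$, put

$$Z_{j,l}(\theta)=\sum_{i=1}^l\lambda^ie^{-(S_j-S_{j-i})/\theta}.$$

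This variable has the law of $Z_l(\theta)$ and depends only on $E_{j-l+1},\dots,E_j$. We ignore finitely many initial indices below.

(a) Let $\theta_j=\theta(2j)$ and $\mathcal A_j=\{Z_{j,j-1}(\theta_j)\le e^{-1/\theta_j}\}$. Lemma 6 gives $\mathbb P[\mathcal A_j]\ge p(\theta_j)/e$. By monotonicity, $\Sigma_n:=\sum_{j\le n}\mathbb P[\mathcal A_j]\to\infty$.

For $i<j$, the event $\mathcal A_j$ implies $Z_{j,j-i}(\theta_j)\le1$, and the latter event is independent of $\mathcal A_i$. By Lemma 6,

$$\mathbb P[\mathcal A_i\cap\mathcal A_j]\le C\,\mathbb P[\mathcal A_i]\Big(\mathbb P[\mathcal A_j]+e^{-c(j-i)^{1/3}}\Big).$$

Thus $\sum_{i,j\le n}\mathbb P[\mathcal A_i\cap\mathcal A_j]\le C(\Sigma_n^2+\Sigma_n)$. The Kochen–Stone lemma [9] now gives

$$\mathbb P[\mathcal A_j\text{ infinitely often}]\ge\limsup_n\frac{\Sigma_n^2}{\sum_{i,j\le n}\mathbb P[\mathcal A_i\cap\mathcal A_j]}>0.$$

If $S_j\le2j$, then $W(S_i)\le W(S_j)e^{-(S_j-S_i)/\theta_j}$ for $i<j$. On $\mathcal A_j$, it follows that

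$$G_j:=W(S_j)-\sum_{1\le i<j}\lambda^{j-i}W(S_i)\ge\frac{W(S_j)}{2\theta_j}.$$

By (R1) and (R2), the event $\{\limsup G_j/j=\infty\}$ has positive probability. A finite permutation of the $E_i$ changes $G_j$ by $O(1)$. By the Hewitt–Savage zero–one law, the event has probability one. Replacing $W(S_i)$ by $r_{\pi_i}$ and shifting the index introduces an error $O(j)$, which proves (a).

(b) Now let $\theta_j=\min\{\theta(j/2),\log^2j\}$. Then $\sum_jp(\theta_j)<\infty$. By Lemma 6 and Borel–Cantelli, $Z_{j,\lfloor j/4\rfloor}(\theta_j)>e^{1/\theta_j}$ for all large $j$.

Let $\pi_{j-1}<t\le\pi_j$ with $j$ large. For $1\le i\le j/4$, we have $S_{j-i}\ge j/2$ and $\pi_{j-i}>\sqrt t$. Hence $u_i=\pi_{j-i}$ and $W(S_{j-i})\ge W(S_j)e^{-(S_j-S_{j-i})/\theta_j}$. The terms with $i>j/4$ are nonnegative. Using (R1) to absorb additive constants, we obtain

$$\sum_i\lambda^i(r_{u_i}-1)\ge(1-Cj^{-c})\,e^{1/\log^2j}\,W(S_j)\ge(1+Cj^{-c})W(S_j)\ge r_{\pi_j}\ge r_t.\qquad∎$$

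### A.3 Safe schedules

By Lemma 5, it suffices in each case to show that infinitely many records are capturing.

**Theorem 1 when $J_\alpha=\infty$.** Let $|f(x)|=O(|x|^{-q})$, and consider the event that only finitely many records are capturing. At every late record $s$ we have $\|x_s\|>r_s/2$, so $f(x_s)\le Cr_s^{-q}$. Every box $\mathcal X_s$ contains a point of norm at least $r_s$. By Lemma 3, every late noise record therefore has $f(x_s)\ge-Cr_s^{-q}-s^{-\zeta}$.

By (R2), both bounds are $o((\log s)^{-2})$ in magnitude. Lemma 4 shows that records and noise records coincide from some time on. Their finitely many differences change the sums in Lemma 7(a) by $O(1)$. Lemmas 2 and 7(a) give

$$\limsup_j\big(r_{\tau_j}-\|c_{\tau_j}\|\big)=\infty.$$

So $x^*\in\mathcal X_{\tau_j}$ infinitely often, and the event under consideration has probability zero. ∎

**Theorem 2(a).** Lemma 2 gives $\|c_t\|\le A+r_t(1-\alpha)/\alpha$. Since $(1-\alpha)/\alpha<1$, every late box contains $x^*$. ∎

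**Theorem 2(c).** Put $t_0=1$ and $w_0=1$. Choose $t_n>t_{n-1}$ so large that $8w_{n-1}\le\min(\omega_t,\log t)$ for all $t\ge t_n$. Set

$$w_n=8w_{n-1}\log t_n,\qquad r_t=w_n\quad\text{for }t_n\le t<t_{n+1}.$$

For $t\ge t_1$, we have $r_t\le\min(\omega_t,\log t)\log t$. In particular $\rho=0$.

By Lemma 2, almost surely $\|b_{t_n-1}\|\le2w_{n-1}\log t_n=w_n/4$ for all large $n$. At the first record $\tau\ge t_n$, we thus have $\|c_\tau\|\le\max(A,w_n/4)$ and $r_\tau\ge w_n$. This record is capturing for all large $n$. ∎

### A.4 Unsafe schedules

We prove Theorem 1 when $J_\alpha<\infty$ and Theorem 2(b) together. In both cases $\rho=0$, so $L_t=t^{o(1)}$.

**The objective.** Choose $v_0>0$ so small that the spectral density satisfies $\hat k(\omega)\ge ce^{-|\omega|^2/(4v_0)}$. For $0<v\le v_0$, the Fourier formula for the RKHS norm gives

$$\|e^{-v|\cdot|^2}\|_k^2=Cv^{-d}\int\frac{e^{-|\omega|^2/(2v)}}{\hat k(\omega)}\,d\omega\le Cv^{-d/2}.$$

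Fix $q\ge d$. For Theorem 1, use (R1) to take $q$ so large that $r_t^{2q}\ge\log^3t$ for large $t$. Define

$$g(x)=2e^{-v_0|x|^2}-\int_0^1qu^{q-1}e^{-uv_0|x|^2}\,du.$$

The integral converges in $\mathcal H$. Moreover $g(x)\le e^{-v_0|x|^2}$ and $g(0)=1$.

As a function of $z=|x|^2$, $g$ is asymptotic to a negative multiple of $z^{-q}$, and its derivative is asymptotic to a positive multiple of $z^{-q-1}$. Hence $g\in\mathcal F$, and whenever $x^{(1)}$ is sufficiently large,

$$-C|x|^{-2q}\le g(x)<0,\qquad g(x+e_1)-g(x)\ge c|x|^{-2q-2}. \tag{7}$$

Take $f=g(\cdot+De_1)$, so that $x^*=-De_1$. Let $H=\{x:x^{(1)}\ge-D/2\}$. For large $D$, we have $f<0$ on $H$. We will show that every box lies in $H$.

**Records occur at the outer face.** Fix $M>(2q+2)/\zeta$ and put $n=\lceil D^M\rceil$. The norm $\|f\|_k$ does not depend on $D$. So, with probability tending to one as $D\to\infty$, all the eventual statements of Lemmas 1–4 hold for every $t\ge n$. For Theorem 1, the same is true of Lemma 7(b). This convergence is uniform over moving rules, and we work on this event.

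For large $D$, we have $r_n\ge1$ and $A\le L_n\le L_{n^4}\le D/2$. In particular, $\mathcal X_t\subset H$ for $t\le n^4$. For $s\ge n$, we also have

$$|x_s-x^*|\le D+\sqrt d\,L_s\le2s^{1/M}.$$

Suppose that $s\ge n$ is a record of either kind and $\mathcal X_s\subset H$. By (7) and the choice of $M$, we have $f(x_s+e_1)-f(x_s)>s^{-\zeta}$ when $D$ is large. Lemma 3 then forces $x_s+e_1\notin\mathcal X_s$. It follows that

$$x_s^{(1)}\ge c_s^{(1)}+r_s-1,\qquad |f(x_s)|\le Cr_s^{-2q}. \tag{8}$$

The second bound uses (7) and $(x_s-x^*)^{(1)}\ge D/2+2r_s-1\ge r_s$.

**Induction.** Let $t>n^4$, and suppose that $\mathcal X_s\subset H$ for all $s<t$. Put $\xi(x)=x^{(1)}+L_n$. This affine function is nonnegative at $b_n$ and at every anchor. Since $\alpha_s\le\alpha$, we have $\xi(c_s)\ge\lambda\xi(b_{s-1})$ whenever $\xi(b_{s-1})\ge0$. At each successive record $s\in(n,t)$, (8) gives

$$\xi(b_s)\ge\lambda\xi(b_{s-1})+r_s-1\ge0.$$

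Let $u_1>u_2>\cdots$ be the records in $(\sqrt t,t)$. Iterating the last inequality yields

$$\xi(c_t)\ge\sum_{i\ge1}\lambda^i(r_{u_i}-1). \tag{9}$$

For Theorem 2(b), we have $\lambda=1$. By Lemma 1, the right side of (9) is at least $\frac13(r_{\lfloor\sqrt t\rfloor}-1)\log t$. For large $D$ this exceeds $r_t=O(\log t)$.

For Theorem 1, let $s\in(\sqrt t,t)$. Then $(\sqrt s,s]\subset(n,t)$. By (8) and the choice of $q$, we have $|f(x_u)|\le h_s$ at every record $u$ of either kind in $(\sqrt s,s]$. Lemma 4 applies at $s$, so the $u_i$ are exactly the noise records in $(\sqrt t,t)$. By Lemma 7(b), the right side of (9) is at least $r_t$.

In both cases, $c_t^{(1)}-r_t\ge-L_n\ge-D/2$. Thus $\mathcal X_t\subset H$, which completes the induction. ∎

### A.5 The corollaries

**Corollary 1.** The derivative $1/\theta$ of $\log W$ is monotone. The monotone density theorem [3, Theorem 1.7.2] states in particular that a monotone function whose integral is asymptotic to $s\ell(s)$, with $\ell$ slowly varying, is asymptotic to $\ell(s)$.

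In the first case this gives $\theta(s)\sim\log s/(\kappa\log\log s)$. Stirling's formula then gives $p_0(\theta(s))=s^{-1/\kappa+o(1)}$. In the second case, $\theta(s)\sim\kappa^{-1}\log s$, so

$$p_\alpha(\theta(s))=s^{-\kappa^{-1}\log((1-\alpha)/\alpha)+o(1)}.$$

In the third case, $\theta$ grows linearly and $J_\alpha<\infty$. Theorem 1 gives all three conclusions. ∎

**Corollary 2.** Consider first the run with $\alpha_t=0$, on the objective and event used for Theorem 2(b). For the harmonic schedule, (9) and Lemma 1 give $x_s^{(1)}\ge-D/2+c\log^2s$ for $s>n^4$. For $s\le n^4$, we have $x_s\in H$.

SE and Matérn kernels decay at least exponentially. Uniformly over $t$ and over $z$ with $z^{(1)}\le-D$, we therefore have

$$k(0,0)-\sigma_t^2(z)\le\sum_{s\ge1}k(z,x_s)^2\le Ce^{-cD}\Big(n^4+\sum_{s\ge1}e^{-c\log^2s}\Big)\longrightarrow0\quad\text{as }D\to\infty.$$

For large $D$, no such $z$ ever has $\sigma_t(z)<\epsilon_0$, so every similarity score is zero along this run. By induction on $t$, the run that uses the weights of [10] and the same noise makes the same queries. ∎
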